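# Local divergence of stationary multistep methods for B-differentiable equations with an invertible B-derivative

Claude

*Autonomous unpublished manuscript*

For every $n\ge3$ we construct a positively homogeneous Lipschitz homeomorphism of $\mathbb R^n$ whose zero is found by Newton's method in one step, but for which no stationary linear multistep method is locally convergent. Such a method uses one function value per iteration and may have any finite memory and any consistent constant matrix coefficients. It fails from suitably chosen starting points arbitrarily near the solution. The function can be taken piecewise linear, or smooth away from its zero. In the smooth case, every quasi-Newton method with a continuous update of bounded deterioration is also unstable. Hence the contraction hypothesis in the linear convergence theorem of Ip and Kyparisis cannot be weakened to invertibility of the B-derivative, even if memory is added to the method. The restriction $n\ge3$ is sharp.

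*Key words:* B-differentiable functions, quasi-Newton methods, multistep methods, local convergence, piecewise linear homeomorphisms.

## 1. Introduction

This paper concerns the limits of local convergence theory for equations $F(x)=0$ defined by B-differentiable functions, a class introduced by Robinson [17]. Pang [15] extended Newton's method to such equations, with invertibility of the B-derivative taking the place of nonsingularity of the Jacobian. Ip and Kyparisis [9], following Dennis and Walker [6], studied quasi-Newton methods. Their Theorem 3.1 gives linear convergence at a solution $x^*$ where $F$ need not be Fréchet differentiable. It assumes that there is a matrix $B_*$ for which $I-B_*^{-1}BF(x^*)$ shrinks all vectors by a fixed factor in some norm. For a Fréchet differentiable function, such a matrix exists exactly when the derivative is invertible. We ask whether invertibility is enough in general.

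We have two objectives: (i) to construct, for each $n\ge3$, a single equation with an invertible B-derivative which defeats every choice of $B_*$ and every stationary linear multistep method, and (ii) to show that no such equation exists for $n\le2$.

The first objective goes beyond showing that one sufficient condition fails. An iteration can converge without reducing any norm, and terms involving earlier iterates can stabilize an iteration that diverges. We exclude both possibilities, although the length of the memory and all coefficient matrices may be chosen with full knowledge of $F$.

The earlier counterexamples known to us are each directed at a particular method. Kummer [12] found a Lipschitz function of one variable on which Newton's method fails. Adly and Ngai [1] gave a nonsmooth equation on which Broyden's method is not linearly convergent, and Lessard, Recht and Packard [13] exhibited a cycle of the heavy ball method. Arjevani, Shalev-Shwartz and Shamir [2] treated stationary multistep methods as a class, but their lower bounds concern rates on convex quadratic problems, where convergent methods exist. Positive results for simple iterations on nonsmooth equations, such as those of Chen [5] and Griewank et al. [8], restrict the size or structure of the nonsmooth part.

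Our proof represents a method by a path of subspaces and constructs a function whose graph meets every such path. The representation of a linear system by a curve of subspaces is due to Martin and Hermann [14]. The use of intersections at real parameter values to rule out stability is familiar from simultaneous stabilization; see Blondel [3]. The new ingredient is the homeomorphism that no path can avoid.

The second objective identifies the smallest dimension in which this can happen. The positive result for $n=2$ does not assume a nonsingular generalized Jacobian, as the Newton theory of Qi and Sun [16] does. It covers, for example, Kummer's piecewise linear homeomorphism of the plane whose generalized Jacobian contains the zero matrix (see [10]).

Section 2 collects definitions and known results. Section 3 contains the construction. Section 4 applies it to multistep and quasi-Newton methods, and Section 5 treats equations in one or two variables.

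## 2. B-differentiable functions and paths of subspaces

This section describes the methods under study and the geometric property that will defeat them. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and *homogeneous* means $F(tx)=tF(x)$ for all $t\ge0$. A *Lipschitz homeomorphism* is a bijection of $\mathbb R^n$ which is Lipschitz continuous together with its inverse.

**Definition 2.1** [17]. A function $F$ is *B-differentiable* at $x$ if $F(x+v)=F(x)+BF(x)v+o(\|v\|)$ for some homogeneous function $BF(x)$.

A homogeneous function is its own B-derivative at the origin.

The quasi-Newton methods of [9] have the form
$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}\in U(x_k,B_k).\tag{2.1}$$
Let $B_*$ be nonsingular. The update $U$ has *bounded deterioration* at $(x^*,B_*)$ if there are $\alpha_1,\alpha_2\ge0$, $p\in(0,1]$ and a matrix norm $|||\cdot|||$ such that
$$|||B_+-B_*|||\le(1+\alpha_1\sigma^p)\,|||B-B_*|||+\alpha_2\sigma^p\tag{2.2}$$
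for all $(x,B)$ near $(x^*,B_*)$ and all $B_+\in U(x,B)$. Here $\sigma=\max\{\|x-x^*\|,\|x-B^{-1}F(x)-x^*\|\}$.

**Theorem 2.1** [9, Theorem 3.1]. *Let $F$ be locally Lipschitz continuous and B-differentiable at a zero $x^*$. Suppose that for a nonsingular $B_*$, a vector norm $\|\cdot\|_*$ and a number $r_*<1$,*
$$\|v-B_*^{-1}BF(x^*)v\|_*\le r_*\|v\|_*\quad\text{for all }v.\tag{2.3}$$
*If $U$ has bounded deterioration at $(x^*,B_*)$ and $r\in(r_*,1)$, then every sequence (2.1) started close enough to $(x^*,B_*)$ satisfies $\|x_{k+1}-x^*\|_*\le r\|x_k-x^*\|_*$.* □

**Definition 2.2.** A *stationary linear multistep method* generates, from starting points $x_0,\dots,x_d$, the sequence
$$x_{k+1}=\sum_{j=0}^d\big(P_jx_{k-j}-C_jF(x_{k-j})\big),\qquad k\ge d,\tag{2.4}$$
where $d\ge0$, $P_j,C_j\in\mathbb R^{n\times n}$ and $\sum_jP_j=I$.

The consistency condition $\sum_jP_j=I$ says that a zero of $F$ is a fixed point wherever it is located. The class contains the chord method $x_{k+1}=x_k-B^{-1}F(x_k)$. It also contains the heavy ball, Nesterov and optimistic gradient iterations with constant parameters and arbitrary preconditioners, written in terms of the points where $F$ is evaluated.

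Let $\mathcal G$ be the set of $n$-dimensional subspaces of $\mathbb R^n\times\mathbb R^n$, and let $\Pi_\Gamma$ be the orthogonal projector onto $\Gamma$. With the distance $\|\Pi_\Gamma-\Pi_{\Gamma'}\|$, the set $\mathcal G$ is a compact metric space. Put $X=\mathbb R^n\times\{0\}$ and $Y=\{0\}\times\mathbb R^n$.

**Definition 2.3.** A homogeneous function $F:\mathbb R^n\to\mathbb R^n$ is *blocking* if, for every continuous path $\Gamma:[0,1]\to\mathcal G$ from $Y$ to $X$, there are $t\in[0,1]$ and $v\ne0$ with $(v,F(v))\in\Gamma(t)$.

We shall use three standard facts.

**Proposition 2.1.**

(1) (CS decomposition [7]) *Every $\Gamma\in\mathcal G$ can be written as*
$$\Gamma=\{(V\operatorname{diag}(\cos\theta_j)b,\ W\operatorname{diag}(\sin\theta_j)b):b\in\mathbb R^n\}$$
*with $V,W$ orthogonal and $\pi/2\ge\theta_1\ge\dots\ge\theta_n\ge0$.*

(2) [4, Chapter 2] *Images and preimages of semialgebraic sets under semialgebraic maps are semialgebraic. A semialgebraic subset of $\mathbb R^m$ with empty interior lies in the zero set of a nonzero polynomial.*

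(3) (Poincaré–Miranda theorem [11]) *Let $E_1,\dots,E_n$ be continuous on a box in $\mathbb R^n$. If each $E_l$ is positive on one of the two faces orthogonal to the $l$th axis and negative on the other, then these functions have a common zero.* □

For $n\ge3$, call $\Gamma$ *balanced* if $\theta_2=\pi/4$.

**Lemma 2.1.** *The balanced subspaces form a compact set which meets every continuous path from $Y$ to $X$. Each of them has the form*
$$\{(V(\alpha s,a,w),\ W(s,a,Dw)):s,a\in\mathbb R,\ w\in\mathbb R^{n-2}\}\tag{2.5}$$
*with $V,W$ orthogonal, $\alpha\ge0$ and $D$ diagonal.*

**Proof.** The number $\sin\theta_2$ is the second largest singular value of $\Pi_Y\Pi_\Gamma$. It is therefore continuous in $\Gamma$, and it equals $1$ at $Y$ and $0$ at $X$. This proves the first assertion. For the second, take $s=b_1\sin\theta_1$, $a=b_2/\sqrt2$, $w=(b_j\cos\theta_j)_{j\ge3}$, $\alpha=\cot\theta_1$ and $D=\operatorname{diag}(\tan\theta_j)_{j\ge3}$. □

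## 3. Construction of a blocking homeomorphism

The purpose of this section is to prove the following result.

**Theorem 3.1.** *For every $n\ge3$ there is a blocking homogeneous Lipschitz homeomorphism of $\mathbb R^n$ which is $C^\infty$ on $\mathbb R^n\setminus\{0\}$. There is also one which is piecewise linear with finitely many pieces.*

We first find $n-1$ functions which serve as local coordinates for the rays in some part of every balanced subspace. The direction of $F$ is made to oscillate rapidly in these coordinates, which solves $n-1$ of the $n$ equations expressing $(v,F(v))\in\Gamma(t)$. The length of $F$ is then chosen so that the remaining equation changes sign as the subspace moves.

Let $m=n-1\ge2$, let $S$ be the unit sphere of $\mathbb R^n$, and let $\Omega=\mathbb R^n\setminus\{te_n:t\ge0\}$. For $x\in\Omega$, the stereographic projection of $x/\|x\|$ is
$$u(x)=(x_1,\dots,x_m)/(\|x\|-x_n).$$
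Define two diffeomorphisms of $\mathbb R^m$ by
$$\begin{aligned}\Lambda_1(u)&=\big(u_1,\ u_2-\exp(u_1),\ \dots,\ u_m-\exp(u_1^{m-1})\big),\\ \Lambda_2(u)&=\big(u_1+u_2^2+\dots+u_m^m,\ u_2,\ \dots,\ u_m\big).\end{aligned}$$
For $x,y\in\Omega$ put
$$\xi(x)=\Lambda_1(u(x)),\qquad\eta(y)=\Lambda_2(u(y)),\qquad\zeta(x,y)=(\xi_2(x),\dots,\xi_m(x),\eta_1(y)).$$
These smooth functions do not change when $x$ or $y$ is multiplied by a positive number.

**Lemma 3.1.** *In the notation of (2.5), let $x(s,w)=V(\alpha s,1,w)$ and $y(s,w)=W(s,1,Dw)$. There is a point $(s,w)\in\mathbb R^m$ at which $x,y\in\Omega$ and the Jacobian of $(s,w)\mapsto\zeta(x,y)$ is nonsingular.*

**Proof.** The condition $x\notin\Omega$ allows at most one value of $w$, and $y\notin\Omega$ allows at most one value of $s$. Hence $x,y\in\Omega$ on some open ball $O\subset\mathbb R^m$. The function $\psi(s,w)=\eta_1(y(s,w))$ is smooth and semialgebraic on $O$. We make two observations.

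(a) *A semialgebraic set with empty interior contains no arc of a curve*
$$t\mapsto\big(t,\ c_2+\exp(t),\ \dots,\ c_m+\exp(t^{m-1})\big).\tag{3.1}$$
By Proposition 2.1(2), it suffices to show that no nonzero polynomial vanishes on such an arc. After a translation we may take all $c_j=0$. Along the curve the polynomial is then a nonempty sum $\sum_jp_j(t)\exp(q_j(t))$, where the $p_j$ are nonzero polynomials and the $q_j$ are distinct polynomials without constant term. One summand dominates as $t\to\infty$. The sum is thus a nonzero analytic function and cannot vanish on an interval.

(b) *The function $\psi$ is not constant on any segment of $O$ parallel to the $s$-axis.* On such a segment $y/\|y\|$ traces an arc of a great circle, so $u(y)$ traces an arc of a circle or a line. In a suitable parameter, its coordinates are trigonometric polynomials (for a circle) or ordinary polynomials (for a line) of degree at most one. If $j$ is the largest index for which $u_j$ is not constant, then $u_1+u_2^2+\dots+u_m^m$ has degree exactly $j$. This proves (b).

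Suppose now that the Jacobian is singular throughout $O$.

If $\alpha>0$, then $(s,w)\mapsto u(x(s,w))$ is a semialgebraic diffeomorphism of $O$ onto an open set. We may therefore regard $\psi$ as a function of $u$, or of $\xi$. In the coordinates $\xi$, the Jacobian determinant of $\zeta$ is $\pm\partial\psi/\partial\xi_1$. Since it vanishes, $\psi$ is constant along arcs of the curves (3.1) in the coordinates $u$. The level sets of $\psi$ in these coordinates are semialgebraic, and by (b) they have empty interior. This contradicts (a).

If $\alpha=0$, then $x$ depends only on $w$, and the determinant is
$$\pm\frac{\partial\psi}{\partial s}\,\det\frac{\partial(\xi_2,\dots,\xi_m)}{\partial w}.$$
By (b), the second factor vanishes for every $w$ in the projection of $O$. The map $w\mapsto\xi(x(w))$ parametrizes a smooth hypersurface of $\mathbb R^m$, and the vanishing of this factor says that $e_1$ is everywhere tangent to it. The hypersurface therefore contains a segment parallel to $e_1$. Hence the semialgebraic hypersurface parametrized by $u(x(w))$ contains an arc of a curve (3.1), again contradicting (a). □

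**Lemma 3.2.** *Let $\Gamma_0$ be balanced. There are a closed ball $\mathcal N\subset\mathcal G$ of positive radius about $\Gamma_0$ with $X\notin\mathcal N$, a closed cube $Q\subset\mathbb R^m$, and a continuous function $z:\mathcal N\times Q\to(S\cap\Omega)\times\Omega$ such that*
$$z(\Gamma,c)\in\Gamma,\qquad\zeta(z(\Gamma,c))=c,$$
*and the vectors $z(\Gamma_0,c)$, $c\in\operatorname{int}Q$, span $\Gamma_0$.*

**Proof.** Consider the equation $\zeta\big(\Pi(x(s,w),y(s,w))\big)=c$, with the matrix $\Pi\in\mathbb R^{2n\times2n}$ and the vector $c$ as parameters. The implicit function theorem, applied at $\Pi=\Pi_{\Gamma_0}$ and the point given by Lemma 3.1, yields a local solution $(s,w)$ depending continuously on $(\Pi,c)$. Choose $\mathcal N$ and $Q$ small, and let $z(\Gamma,c)$ be the resulting vector $\Pi_\Gamma(x,y)$ divided by the norm of its first block.

For $\Gamma=\Gamma_0$ and $c\in\operatorname{int}Q$, the points $(s,w)$ fill an open set. The corresponding vectors $(x,y)$ fill an open part of the affine hyperplane $a=1$ in (2.5), so they span $\Gamma_0$. □

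We now define a function $F_N$ for each positive integer $N$. Let $h_N:\mathbb R^m\to\mathbb R^m$ send $\xi$ to the vector $\eta$ with
$$\eta_l=\xi_l+N\sin(N\xi_{l+1})\quad(l<m),\qquad\eta_m=\xi_m+N\sin(N\eta_1).\tag{3.2}$$
Call a map a *shear* if it adds to one coordinate a smooth function of the others. Carrying out (3.2) in the order $l=1,\dots,m$ shows that $h_N$ is a composition of shears. So is $\Lambda_2^{-1}\circ h_N\circ\Lambda_1$.

A shear is the time-one map of a smooth vector field. Multiplying the field by a cutoff function gives a diffeomorphism which agrees with the shear on any prescribed compact set and is the identity outside a larger one. Do this for each factor, transfer the composition to $S$ by stereographic projection, and fix the point $e_n$. We obtain a $C^\infty$ diffeomorphism $f_N$ of $S$ with
$$\eta(f_N(x))=h_N(\xi(x))\quad\text{for }x\in S\cap\Omega,\ \|\xi(x)\|\le N.\tag{3.3}$$

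Next, enumerate the affine functions on $\mathbb R^m\times\mathbb R^m$ with rational coefficients as $\ell_0,\ell_1,\dots$. For an integer $i\ne0$, let $j(i)$ be the exponent of $2$ in $i$, and let $j(0)=0$. Each nonnegative integer is then the value of $j(i)$ on a doubly infinite arithmetic progression. Choose a $C^\infty$ function $g_N$ on $S$ such that, for every integer $i$,
$$g_N(x)=\ell_{j(i)}\big(\xi(x),h_N(\xi(x))\big)\quad\text{if }\|\xi(x)\|\le N,\ |N\xi_2(x)-2\pi i|\le2.\tag{3.4}$$
This is possible because (3.4) prescribes $g_N$ on finitely many disjoint compact subsets of $S\cap\Omega$. Finally, set $F_N(0)=0$ and
$$F_N(tx)=t\exp(g_N(x))f_N(x),\qquad x\in S,\ t>0.$$
The function $F_N$ is a bijection. It and its inverse are homogeneous and smooth away from the origin, so their derivatives are bounded. Thus $F_N$ is a Lipschitz homeomorphism.

**Lemma 3.3.** *For all sufficiently large $N$, the function $F_N\circ\Psi$ is blocking whenever $\Psi$ is continuous and homogeneous and $\|\Psi(x)-x\|\le N^{-2}\|x\|$ for all $x$.*

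**Proof.** Suppose that for infinitely many $N$ there are such a function $\Psi_N$ and a path $\Gamma_N(\cdot)$ from $Y$ to $X$ whose subspaces meet the graph of $F_N\circ\Psi_N$ only at the origin. We pass to subsequences without changing notation.

By Lemma 2.1, there are $t_N$ such that $\Gamma_N(t_N)$ converges to a balanced subspace $\Gamma_0$. Take $\mathcal N$, $Q$ and $z$ from Lemma 3.2. Since $X\notin\mathcal N$, for large $N$ there is a first time $t_N'>t_N$ at which the distance from $\Gamma_N(t)$ to $\Gamma_0$ equals the radius of $\mathcal N$. The path stays in $\mathcal N$ on $[t_N,t_N']$, and we may assume that $\Gamma_N(t_N')\to\Gamma'\ne\Gamma_0$. By the spanning property, $z(\Gamma_0,c^*)\notin\Gamma'$ for some $c^*\in\operatorname{int}Q$. In particular,
$$z(\Gamma_0,c^*)\ne z(\Gamma',c^*).$$

There is an index $j$ for which the function
$$E(x,y)=\log\|y\|-\ell_j(\xi(x),\eta(y))$$
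has strictly opposite signs at these two points. Indeed, if their values of $(\xi,\eta)$ differ, an affine function can be given arbitrary values there. If these values agree, then the two values of $\|y\|$ differ and a constant function will do. In both cases the coefficients can be made rational by a small perturbation.

Choose integers $i_1,\dots,i_m$, depending on $N$, with $j(i_1)=j$ and $2\pi i_l/N\to c_l^*$ for each $l$. The cubes
$$Q_N=\{c:|Nc_l-2\pi i_l|\le\pi/2,\ l=1,\dots,m\}$$
shrink to $c^*$, so they lie in $Q$ for large $N$. For $(c,t)$ in the box $Q_N\times[t_N,t_N']$, write
$$(x,y)=z(\Gamma_N(t),c),\qquad x'=\Psi_N(x).$$
The range of $z$ is a compact subset of $(S\cap\Omega)\times\Omega$. Hence, for large $N$ and uniformly on the box, $x'\in\Omega$, the vectors $\xi(x)$ and $\eta(y)$ are bounded independently of $N$, and
$$\xi(x')=\xi(x)+O(N^{-2}),\qquad\zeta(x',y)=c+O(N^{-2}),\qquad\log\|x'\|=O(N^{-2}).$$
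Define $n$ continuous functions on the box by
$$\begin{aligned}E_l&=N\sin(N\zeta_l(x',y))+\xi_l(x')-\eta_l(y),\qquad l=1,\dots,m,\\ E_n&=\log\|y\|-\log\|x'\|-\ell_j(\xi(x'),\eta(y)).\end{aligned}$$
On the faces $Nc_l-2\pi i_l=\pm\pi/2$ we have $E_l=\pm N+O(1)$. On the faces $t=t_N$ and $t=t_N'$, the function $E_n$ converges uniformly to $E(z(\Gamma_0,c^*))$ and $E(z(\Gamma',c^*))$, respectively, and these numbers have opposite signs. By Proposition 2.1(3), the functions have a common zero for large $N$.

At this zero, the first $m$ equations say that $\eta(y)=h_N(\xi(x'))$. Also $\|\xi(x')\|\le N$ and $|N\xi_2(x')-2\pi i_1|\le2$ for large $N$. Therefore (3.3), (3.4) and $E_n=0$ give
$$f_N(x'/\|x'\|)=y/\|y\|,\qquad g_N(x'/\|x'\|)=\log(\|y\|/\|x'\|).$$
Thus $y=F_N(\Psi_N(x))$, with $\|x\|=1$ and $(x,y)\in\Gamma_N(t)$. This contradicts the choice of the path. □

**Proof of Theorem 3.1.** Fix $N$ as in Lemma 3.3. Taking $\Psi=I$ shows that $F=F_N$ is the required smooth example.

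For the piecewise linear example, triangulate the boundary of $[-1,1]^n$ by the standard Freudenthal triangulation with grid size $1/k$. Let $G_k$ agree with $F$ at the vertices and be linear on the cone over each simplex. Let $A$ be its matrix on one such cone, and let $b$ be a vertex of the simplex. Homogeneity gives $Ab=F(b)=\nabla F(b)b$.

Each of the $n-1$ coordinate vectors $e_i$ parallel to the facet containing the simplex is the direction of one of its edges. Hence $Ae_i=\nabla F(b)e_i+O(1/k)$. These vectors and $b$ form a basis whose matrix has a uniformly bounded inverse. It follows that $A-\nabla F(x)=O(1/k)$ at the nonzero points of the cone, uniformly over all cones. So $G_k-F$ has Lipschitz constant $O(1/k)$.

For large $k$, the contraction principle shows that $G_k=(I+(G_k-F)\circ F^{-1})\circ F$ is a Lipschitz homeomorphism. Moreover, $\Psi=F^{-1}\circ G_k$ satisfies the bound in Lemma 3.3. Hence $G_k$ is blocking. □

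Lemma 3.3 also shows that every continuous homogeneous function sufficiently close to $F_N$ on $S$ is blocking. The proof uses compactness and gives no numerical value for $N$.

## 4. Local divergence of multistep and quasi-Newton methods

We now apply Theorem 3.1 to the methods of Section 2. Both functions in that theorem are B-differentiable everywhere, have the unique zero $x^*=0$, and have the invertible B-derivative $BF(0)=F$.

Newton's method [15] solves these equations in one step from every point. Indeed, $s=-x$ solves $F(x)+BF(x)s=0$ by homogeneity. It is the only solution, because $BF(x)$ inherits the lower Lipschitz bound of $F$.

The next theorem is our main result.

**Theorem 4.1.** *Let $n\ge3$ and let $F$ be either function in Theorem 3.1. For every stationary linear multistep method there are $v\ne0$ and $\mu\ge1$ such that*
$$x_k=\varepsilon\mu^kv,\qquad k=0,1,\dots,$$
*satisfies (2.4) for every $\varepsilon>0$. If $\sum_jC_j$ is nonsingular, then $\mu>1$. In particular, no such method converges to $x^*$ from all starting points $x_0,\dots,x_d$ in a neighborhood of $x^*$.*

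**Proof.** If $\sum_jC_j$ is singular, choose $v\ne0$ with $F(v)$ in its kernel and take $\mu=1$. Otherwise, consider the $n\times2n$ polynomial matrix
$$M(t)=\Big[\,I-\sum_jt^{j+1}P_j,\ \ \sum_jt^{j+1}C_j\,\Big].$$
Its kernel is $Y$ at $t=0$ and $X$ at $t=1$. Write its Smith normal form as $M(t)=L(t)[\Delta(t),0]R(t)$, where $\Delta(t)$ is $n\times n$ and the real polynomial matrices $L(t)$, $R(t)$ have constant nonzero determinants. Then $\Gamma(t)=R(t)^{-1}Y$ is a continuous path in $\mathcal G$ with $\Gamma(t)\subset\ker M(t)$. Comparing dimensions gives $\Gamma(0)=Y$ and $\Gamma(1)=X$.

Since $F$ is blocking, $(v,F(v))\in\Gamma(t)$ for some $t$ and some $v\ne0$. Neither $v$ nor $F(v)$ vanishes, so $0<t<1$. We have
$$v=\sum_jt^{j+1}\big(P_jv-C_jF(v)\big).$$
Put $\mu=1/t$, multiply by $\varepsilon\mu^{k+1}$, and use homogeneity to obtain (2.4). □

**Corollary 4.1.** *For the same functions $F$ and every nonsingular $B_*$, there are $v\ne0$ and $\mu>1$ with*
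$$v-B_*^{-1}F(v)=\mu v.\tag{4.1}$$
*Consequently, both the hypothesis (2.3) and the conclusion of Theorem 2.1 fail for every $B_*$, every norm and every update $U$.*

**Proof.** Apply Theorem 4.1 with $d=0$ and $C_0=B_*^{-1}$. If $x_0=\varepsilon v$ and $B_0=B_*$, then $x_1=\mu x_0$. □

Damping does not repair the chord method, since by (4.1) every positive step length moves a point of this ray away from the solution.

Corollary 4.1 leaves open the possibility that updating the matrix corrects the iteration after a short initial increase of the error. The next theorem excludes this for continuous updates, and it allows higher order terms in the equation. Its proof is a finite-horizon form of the Lyapunov–Perron argument.

**Theorem 4.2.** *Let $\Phi$ be the smooth example in Theorem 3.1. Let $F$ be continuous near $x^*$, with $F(x)=\Phi(x-x^*)+O(\|x-x^*\|^{1+p})$ for some $p\in(0,1]$. Let $B_*$ be nonsingular, and let $U$ be a single-valued update which satisfies (2.2) and is continuous for $x\ne x^*$.*

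*Then there is $\tau>0$ with the following property. Every neighborhood of $x^*$ contains a point $x_0$ from which the iteration (2.1), with $B_0=B_*$, reaches a point at distance at least $\tau/2$ from $x^*$.*

**Proof.** Assume $x^*=0$ and put $T=I-B_*^{-1}\Phi$. By Corollary 4.1, $T(v)=\mu v$ for some $v$ with $\|v\|=1$ and some $\mu>1$. Let $A=\nabla T(v)/\mu$, and choose $\gamma\in(1,\mu^p)$ different from the moduli of the eigenvalues of $A$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $A$ for the eigenvalues of modulus less than $\gamma$ and greater than $\gamma$, respectively.

Fix an integer $K\ge1$, and for finite sequences of vectors write $|e|=\max_k\gamma^{K-k}\|e_k\|$. For $r=(r_0,\dots,r_{K-1})$ define
$$(\mathcal Sr)_k=\sum_{j=0}^{k-1}A^{k-1-j}\Pi_-r_j-\sum_{j=k}^{K-1}A^{k-1-j}\Pi_+r_j,\qquad0\le k\le K,$$
where negative powers are taken on the range of $\Pi_+$. Then $e=\mathcal Sr$ satisfies $e_{k+1}=Ae_k+r_k$. Summing geometric series gives $|\mathcal Sr|\le c_1|r|$. Here and below, the constants $c_i$ do not depend on $K$ or on the small numbers $\delta\le1/2$ and $\tau$.

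Put $\tau_k=\tau\mu^{k-K}$. Given $e=(e_0,\dots,e_K)$ with $|e|\le\delta$, define
$$x_k=\tau_k(v+e_k),\qquad B_0=B_*,\qquad B_{k+1}=U(x_k,B_k).$$
As long as the matrices stay in a fixed small neighborhood of $B_*$, the quantity $\sigma$ in (2.2) at step $j$ satisfies $\sigma_j\le c_2\tau_j$. Iterating (2.2) gives
$$|||B_k-B_*|||\le\alpha_2\exp\Big(\alpha_1\sum_{j<k}\sigma_j^p\Big)\sum_{j<k}\sigma_j^p\le c_3\tau_k^p.$$
For small $\tau$, induction shows that all $B_k$ are defined, stay in that neighborhood, and depend continuously on $e$.

Define $r_k(e)$ by
$$x_k-B_k^{-1}F(x_k)=\tau_{k+1}\big(v+Ae_k+r_k(e)\big).\tag{4.2}$$
The left side equals $\tau_kT(v+e_k)+O(\tau_k^{1+p})$. Taylor's theorem therefore gives $\|r_k(e)\|\le c_4(\|e_k\|^2+\tau_k^p)$. Since $1<\gamma<\mu^p$, we obtain
$$|\mathcal Sr(e)|\le c_1c_4(\delta^2+\tau^p).$$
Choose first $\delta$ and then $\tau$, independently of $K$, so that the right side is at most $\delta$. By Brouwer's theorem, $e=\mathcal Sr(e)$ for some $e$ with $|e|\le\delta$. For this $e$, the right side of (4.2) is $x_{k+1}$, so $x_0,\dots,x_K$ are generated by (2.1). Finally, $\|x_K\|\ge\tau/2$ and $\|x_0\|\le2\tau\mu^{-K}$, and $K$ is arbitrary. □

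**Remark.** These results have three restrictions.

(1) They give failure from particular starting points, not divergence from an open set of them. Theorem 4.1 does not cover coefficients that vary with $k$, or methods with several function evaluations per iteration.

(2) They make no assertion about Broyden's method, because no update satisfying the secant equation for $F$ has bounded deterioration on these examples. Indeed, the secant equation and (2.2) with $B=B_*$ would give $F(x-B_*^{-1}F(x))=O(\|x\|^{1+p})$. Homogeneity and injectivity would then force $F$ to be linear.

(3) The generalized Jacobian $\partial F(0)$ of either example contains a singular matrix. If $B_*\in\partial F(0)$ is nonsingular, take $v$ from (4.1) and write $F(v)=Av$ with $A\in\partial F(0)$. Then $(A+(\mu-1)B_*)/\mu$ lies in $\partial F(0)$ and annihilates $v$. The examples therefore do not satisfy the stronger regularity assumption of [16].

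## 5. Equations in one or two variables

This section shows that the dimension bound in Theorems 3.1 and 4.1 cannot be lowered. For $n\le2$, invertibility of the B-derivative implies the hypothesis of Theorem 2.1.

**Theorem 5.1.** *Let $n\le2$, and let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz continuous and B-differentiable at a zero $x^*$. If $BF(x^*)$ is injective, then (2.3) holds for some norm, some $r_*<1$, and some positive multiple $B_*$ of an orthogonal matrix. In particular, the chord method with this matrix is locally q-linearly convergent in that norm.*

**Proof.** The function $\Phi=BF(x^*)$ is Lipschitz continuous. If $n=1$, it has two nonzero slopes $a,b$ of the same sign, and $B_*=a+b$ satisfies (2.3).

Let $n=2$ and $e(\theta)=(\cos\theta,\sin\theta)$. Since $\Phi$ is injective and homogeneous, it induces a homeomorphism of the circle. After multiplying $\Phi$ by a reflection if necessary, $\Phi(e(\theta))$ is a positive multiple of $e(\varphi(\theta))$, where $\varphi$ is continuous and strictly increasing and $\varphi(\theta+2\pi)=\varphi(\theta)+2\pi$. Put
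$$\nu(\theta)=\tfrac12\big(\varphi(\theta)+\varphi(\theta+\pi)-\pi\big),\qquad\omega(\theta)=\nu(\theta)-\theta.$$
Then $\nu$ is strictly increasing and $\omega$ has period $\pi$. Since $0<\varphi(\theta+\pi)-\varphi(\theta)<2\pi$,
$$|\nu(\theta)-\varphi(\theta)|<\pi/2.\tag{5.1}$$

Let $\omega$ attain its maximum $\omega_+$ at $\theta_+$ and its minimum $\omega_-$ at $\theta_-\in[\theta_+,\theta_++\pi)$. Monotonicity of $\nu$ gives $\omega_+-\omega_-\le\theta_--\theta_+<\pi$. Hence
$$J(c)=\int_0^\pi\tan(\omega(\theta)-c)\,d\theta$$
is continuous on the nonempty interval $(\omega_+-\pi/2,\ \omega_-+\pi/2)$.

Let $c=\omega_+-\pi/2+\varepsilon$ with $\varepsilon\downarrow0$. The integrand stays bounded below. For $0\le s\le1$ we have $\omega(\theta_++s)\ge\omega_+-s$, so the integrand at $\theta_++s$ is at least $\cot(s+\varepsilon)$. Thus $J(c)\to+\infty$. In the same way, the bound $\omega(\theta_--s)\le\omega_-+s$ gives $J(c)\to-\infty$ at the other endpoint. Fix $c$ with $J(c)=0$, and define
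$$\|te(\theta)\|_*=t\exp\int_0^\theta\tan(\omega(s)-c)\,ds,\qquad t\ge0.$$
Because $J(c)=0$, this function is well defined and even. It is homogeneous, and it is positive and $C^1$ away from the origin. Differentiation shows that its gradient $g(\theta)$ on the ray through $e(\theta)$ is a positive multiple of $e(\nu(\theta)-c)$.

To prove convexity, let $b(\theta)=e(\theta)/\|e(\theta)\|_*$. Then $b'(\theta)$ is a positive multiple of $e(\nu(\theta)-c+\pi/2)$. For fixed $\theta_0$, the derivative of $g(\theta_0)^{\mathrm T}b(\theta)$ therefore has the sign of $-\sin(\nu(\theta)-\nu(\theta_0))$. It is positive on $(\theta_0-\pi,\theta_0)$ and negative on $(\theta_0,\theta_0+\pi)$. Consequently,
$$g(\theta_0)^{\mathrm T}b(\theta)\le g(\theta_0)^{\mathrm T}b(\theta_0)=1.$$
Hence $\|v\|_*=\max_\theta g(\theta)^{\mathrm T}v$, and $\|\cdot\|_*$ is a norm.

Let $R$ be the rotation through the angle $-c$. By (5.1) and compactness, $g(\theta)^{\mathrm T}R\,\Phi(b(\theta))\ge\beta$ for some $\beta>0$ and all $\theta$. Thus, uniformly in $\theta$,
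$$\|b(\theta)-tR\,\Phi(b(\theta))\|_*\le1-\beta t+o(t)\qquad(t\downarrow0).$$
For small $t>0$, the matrix $B_*=t^{-1}R^{\mathrm T}$ satisfies (2.3). The last assertion follows from Theorem 2.1 with the constant update $U\equiv B_*$. □
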